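\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\calA{\mathcal{A}}
\def\calC{\mathcal{C}}
\def\calI{\mathcal{I}}
\def\calS{\mathcal{S}}
\def\tc{\pi_{\rm TC}}
\def\tv{\delta_{\rm TV}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\Var}{Var}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Regret of Temporal Concatenation Decays\\ Exponentially in the Variance of the Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal concatenation cuts a finite-horizon Markov decision process (MDP) into time blocks and solves them in parallel. Song and Xu bounded the regret of one cut by a quantity $H$ proportional to a diameter of the MDP. We let the sub-problems overlap and prove that the expected regret of a cut is at most $H\exp(-c\lfloor v/(CH)^2\rfloor)$, where $v$ is the variance of the optimal value of the overlap and $c,C$ are absolute constants. The only distributional assumption is that the data at different time--state pairs are independent. Rewards and transitions may have arbitrary laws, including discrete and degenerate ones, and the numbers of states and actions do not enter. The bound is optimal up to absolute constants among all architectures with the same lookahead. For the original heuristic we also determine the exact worst-case regret for every transition structure.
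\end{abstract}

\section{Introduction}

Backward induction solves a finite-horizon MDP one time step after another. Song and Xu \cite{SX} proposed a simple way to parallelize it, called temporal concatenation: cut the horizon in two, give each half to a black-box solver, and run the two resulting policies in succession. Their main theorem states that, for rewards in $[0,\bar r]$, the loss in total expected reward is at most
\begin{equation}\label{eq:SX}
H=\frac{\bar r\,\tau_\epsilon}{1-\epsilon},
\end{equation}
where $\tau_\epsilon$ is the time needed to steer any state distribution to within $\epsilon$ of any other. They also gave instances on which the bound is nearly attained for $\epsilon=0$.

With $K$ blocks, a loss of order $H$ can be incurred at every cut, so the regret grows in proportion to the speed-up. The natural remedy is to let each solver read $L$ steps past the end of its block. This is known to work if all policies mix \cite{AS,ZNQ}. A small diameter, however, says only that trajectories \emph{can} be brought together. Optimal trajectories may stay apart for arbitrarily long, and we will see that in the worst case no amount of overlap helps. We therefore ask:

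\emph{Assuming only a bounded diameter, what makes an overlap effective, and by how much does it reduce the regret?}

{\bf Preview of main results}. Our answer involves a single number per cut. Suppose the data at the time--state pairs of the $k$th overlap are drawn independently, from arbitrary laws, before the solvers are run. Let $v_k$ be the variance of the optimal value of that overlap, regarded as an MDP of its own. Theorem \ref{thm:upper} states that
\[
\E[\text{regret}]\le H\sum_{k=1}^{K-1}\exp\left(-\frac1{2000}\left\lfloor\frac{v_k}{(32H)^2}\right\rfloor\right).
\]
A fixed instance has $v_k=0$, so this contains \eqref{eq:SX}. If the transitions are deterministic, the same sum bounds the probability that the concatenated policy fails to be exactly optimal. Theorem \ref{thm:lower} gives a lower bound of the same form for every architecture with lookahead $L$. Theorem \ref{thm:exact} improves \eqref{eq:SX} in its original setting, without overlap or randomness, by replacing it with the exact worst-case regret for the given transitions.

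{\bf Organization}. Section \ref{sec:model} defines the model. Section \ref{sec:main} states the theorems and compares them with earlier work, Section \ref{sec:examples} applies them, and Section \ref{sec:conclusion} lists open questions. The proofs are in the appendices.

{\bf Notation}. We write $[n]=\{0,\ldots,n-1\}$, and we call $[i,j)=\{i,\ldots,j-1\}$ a \emph{window}. The span of a vector is $\spn(u)=\max_su(s)-\min_su(s)$. Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to every coordinate. Total variation distance is $\tv$, and $x^+=\max\{x,0\}$.

\section{Problem Formulation and Performance Metric}\label{sec:model}

\subsection{System Set-up}

An instance $\calI_0$ has horizon $[T]$, a finite state space $\calS$ with $|\calS|\ge2$, and a finite action set $\calA$. Taking action $a$ in state $s$ at time $t$ earns mean reward $r_t(s,a)\in[0,\bar r]$, and the next state has law $p_t(\cdot\mid s,a)$. A policy selects $a_t=\pi(t,S_t,Y)$, where $Y$ is a private random seed. It is \emph{optimal} if it maximizes the total expected reward $V(\calI_0,\pi,\mu_0)$ for every initial distribution $\mu_0$.

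For a window $[i,j)$ and a terminal reward $u\in\R^\calS$, define
\begin{gather*}
(\Phi_{i,j}u)(s)=\max_\pi\E^\pi\Big[\sum_{t=i}^{j-1}r_t(S_t,a_t)+u(S_j)\,\Big|\,S_i=s\Big],\\
U_{i,j}=\Phi_{i,j}0,\qquad G_{i,j}=\max_sU_{i,j}(s).
\end{gather*}
We call $G_{i,j}$ the \emph{optimal value of the window}.

A \emph{cell} is a pair $(t,s)$, together with its data $\big(r_t(s,a),p_t(\cdot\mid s,a)\big)_{a\in\calA}$. In a \emph{random instance}, the data are drawn first and are then given to the solvers. The symbols $\E$, $\P$ and $\Var$ refer to this draw, whereas $\E^\pi$ and $\P^\pi$ refer to the trajectory in a given instance. We say that cells are independent if their data are. The entries within one cell may be dependent in any way.

\subsection{Temporal Concatenation}

\begin{definition}[Temporal concatenation with overlap]
Fix cuts $0=t_0<t_1<\cdots<t_K=T$ with $K\ge2$, and an integer $0\le L\le T-t_{K-1}$. Put $e_k=t_k+L$ for $k<K$, and $e_K=T$. For $k=1,\ldots,K$, a black-box solver returns an optimal policy $\pi_k^*$ for the restriction of $\calI_0$ to $[t_{k-1},e_k)$. The policy $\tc$ follows $\pi_k^*$, with a fresh seed, on the $k$th \emph{block} $[t_{k-1},t_k)$. For $k<K$, the window $[t_k,e_k)$ is the $k$th \emph{overlap}.
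\end{definition}

The $K$ calls run in parallel and exchange no information. The solver may break ties by any measurable rule. The heuristic analyzed in \cite{SX} has $K=2$, $t_1=T/2$ and $L=0$.

\subsection{Performance Metric}

\begin{definition}[Regret]
With $\pi^*$ optimal for $\calI_0$, let
\[
\Delta(\calI_0,\mu_0)=V(\calI_0,\pi^*,\mu_0)-V(\calI_0,\tc,\mu_0),\qquad
\Delta(\calI_0)=\max_{\mu_0}\Delta(\calI_0,\mu_0).
\]
\end{definition}

In a random instance, the benchmark $\pi^*$ is optimal for the realized data over the whole horizon.

\section{Main Results}\label{sec:main}

The $\epsilon$-diameter $\tau_\epsilon$ of \cite{SX} is the least $n$ such that, for every $t\in[T-n]$ and all distributions $\nu,\nu'$, some policy started from $\nu$ at time $t$ brings the law of $S_{t+n}$ within total variation distance $\epsilon$ of $\nu'$. We need only the following consequence of a bounded diameter.

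\begin{definition}[Span bound]
A constant $H\ge\bar r$ is a \emph{span bound} if $\spn(U_{i,j})\le H$ for all $0\le i\le j\le T$. For a random instance this must hold almost surely.
\end{definition}

If $\tau_\epsilon\le\tau$ almost surely for some $\epsilon\in[0,1)$, then $\bar r\tau/(1-\epsilon)$ is a span bound. This is the key lemma of \cite{SX}, and it is included in Theorem \ref{thm:exact} below.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\calI_0$ be a random instance with span bound $H$, and suppose that the cells within each overlap are independent. For $k=1,\ldots,K-1$, put
\[
v_k=\Var(G_{t_k,e_k}),\qquad
\alpha_k=\exp\left(-\frac1{2000}\left\lfloor\frac{v_k}{(32H)^2}\right\rfloor\right).
\]
Then $\Delta(\calI_0)\le(K-1)H$ almost surely, and
\begin{equation}\label{eq:main}
\E[\Delta(\calI_0)]\le H\sum_{k=1}^{K-1}\alpha_k .
\end{equation}
If, in addition, every $p_t(\cdot\mid s,a)$ is almost surely a point mass, then
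\begin{equation}\label{eq:maindet}
\P(\tc\text{ is not optimal for }\calI_0)\le\sum_{k=1}^{K-1}\alpha_k .
\end{equation}
\end{theorem}

The theorem does not prescribe where the variance comes from. The cells need not be identically distributed or have densities, most of them may be non-random, and the randomness may lie entirely in the transitions. Data outside the overlaps may even be chosen by an adversary who has seen the overlaps, subject to the span bound. Given samples of an overlap, one can estimate $v_k$ by solving that window alone. We have not optimized the constants, which are too large for numerical use.

Next we show that \eqref{eq:main} has the right form. Call an architecture \emph{$L$-local} if, for each $k$, the policy it uses on the $k$th block depends only on the data at times before $t_k+L$ and on internal randomness. It may use unlimited computation. Its regret is defined as above, with its policy in place of $\tc$.

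\begin{theorem}[Lower bound]\label{thm:lower}
Fix integers $d\ge1$ and $L\ge0$, a number $w\in[0,\bar r/32]$, and cuts whose blocks are all longer than $L+d$. For every $L$-local architecture there is a random instance with two states, two actions and independent cells such that:
\begin{enumerate}
\item[(i)] $\tau_\epsilon=1$ for $\epsilon=1-1/d$, so that $H=\bar rd$ is a span bound;
\item[(ii)] $Lw^2/16\le v_k\le Lw^2/2$ for every $k$;
\item[(iii)] the expected regret is at least $\displaystyle\frac H{128}\sum_{k=1}^{K-1}2^{-2^{16}v_k/H^2}$.
\end{enumerate}
\end{theorem}

Thus the factor $H$, the sum over cuts, and the exponent $v_k/H^2$ are all optimal up to absolute constants. The cases $w=0$ and $L=0$ show that neither overlap nor randomness is enough by itself to bring the regret below order $(K-1)H$.

Independence across states cannot simply be dropped. Take $w=0$, and at each time of an overlap add one common random amount to the rewards of all states. This makes $v_k$ grow with $L$ and changes the regret of no policy.

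Our last result concerns fixed instances. The $\epsilon$-diameter asks that every distribution be nearly reachable. It is enough to be able to imitate, from one starting point, what a policy does from another.

\begin{definition}[Tracking diameter]
Let $q_n^{\pi,\mu}$ be the law of $(S_n,a_n)$ under $\pi$ when $S_t\sim\mu$. Define
\[
\kappa_t(\mu,\nu)=\max_\pi\min_{\pi'}\sum_{n=t}^{T-1}\tv\big(q_n^{\pi,\mu},q_n^{\pi',\nu}\big),
\qquad \kappa=\max_{t\in[T]}\max_{\mu,\nu}\kappa_t(\mu,\nu).
\]
\end{definition}

\begin{theorem}[Exact worst case]\label{thm:exact}
Fix the transitions.
\begin{enumerate}
\item[(i)] The smallest span bound valid for all rewards in $[0,\bar r]$ is $\bar r\kappa$. Moreover, $\kappa\le\tau_\epsilon/(1-\epsilon)$ for every $\epsilon\in[0,1)$.
\item[(ii)] Let $K=2$ and $L=0$, fix $\mu_0$, and let $\mathcal M$ be the set of laws of $S_{t_1}$ attainable from $\mu_0$. However the solver breaks ties,
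\[
\sup_r\Delta(\calI_0,\mu_0)=\bar r\max_{\mu,\nu\in\mathcal M}\kappa_{t_1}(\mu,\nu),
\]
where the supremum is over all rewards in $[0,\bar r]$.
\end{enumerate}
\end{theorem}

In particular, Theorem \ref{thm:upper} holds with $H=\bar r\kappa$ when the transitions are fixed. This can be smaller than \eqref{eq:SX} by an arbitrarily large factor (Section \ref{sec:exo}).

\subsection{Related Work}

The closest work is that of Song and Xu \cite{SX}, to whom the architecture, the regret criterion and the $\epsilon$-diameter are due. They study $K>2$ and random instances by simulation only. The almost sure bound $(K-1)H$ is a routine extension of their argument. The new content of Theorem \ref{thm:upper} is the factor $\alpha_k$.

Overlapping time windows are well established in continuous optimal control. Xu and Anitescu \cite{XA} and Na, Shin, Anitescu and Zavala \cite{NSAZ} obtain errors exponentially small in the overlap under controllability and curvature conditions. For time-inhomogeneous MDPs, bounds for rolling-horizon policies in terms of ergodic coefficients go back at least to Alden and Smith \cite{AS}. Zhang, Nakahira and Qu \cite{ZNQ} prove that regret decays exponentially in the lookahead, assuming that the optimal policy and any other policy, started from any two states, have overlapping state distributions after a fixed number of steps. Musavi and Ornik \cite{MO} also work under a multi-step contraction hypothesis. For deterministic transitions, the assumption of \cite{ZNQ} would force every trajectory onto the optimal one. We assume no contraction and derive it from the variance.

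That random data can erase the effect of a boundary condition is also a familiar idea. A deterministic MDP is a product of max-plus matrices. Mairesse \cite{Mai} introduced the memory loss property for such products, and Merlet \cite{Mer} proved that it is generic in the i.i.d.\ case by exhibiting particular products of rank one. That argument gives no rate uniform over laws or dimensions. Gamarnik, Goldberg and Weber \cite{GGW} prove correlation decay in decision networks for particular reward laws, under conditions on degrees and interaction strengths. Comparing bulk fluctuations with a bounded boundary effect is the principle behind the theorem of Aizenman and Wehr \cite{AW} on disordered spin systems.

Our main tool is the inequality of van den Berg and Kesten \cite{BK} and Reimer \cite{Rei}. Its use to limit disjoint near-optimal paths is known in last-passage percolation; see, for example, \cite{BHS}. In a stochastic MDP, two policies need not use disjoint sets of cells even when their state distributions are far apart. We make the inequality applicable by stopping the process and paying a deterministic substitute for its remaining value. Finally, the tracking diameter is similar in purpose to bisimulation metrics \cite{FPP}, but it compares marginal laws and does not involve the rewards.

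\section{Examples and Illustrative Applications}\label{sec:examples}

We now turn the variance in Theorem \ref{thm:upper} into overlap lengths, and then compare the two diameters. The proofs are in Appendix \ref{app:additional}.

\subsection{Stationary Random Environments}

When the law of the data does not change over time, it suffices to check one window.

\begin{corollary}\label{cor:stationary}
Suppose that all cells are independent, that the law of the cell $(t,s)$ does not depend on $t$, and that $H$ is a span bound. If $\Var(G_{0,\ell})\ge(30H)^2$ for some $\ell$, then
\[
\E[\Delta(\calI_0)]\le(K-1)H\,e^{-\lfloor L/\ell\rfloor/2000}.
\]
\end{corollary}

So, for a stationary model with a span bound uniform in $T$, either the standard deviation of the optimal value is below $30H$ at every horizon, or the regret decays exponentially in the overlap.

\subsection{Additive Reward Noise}

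\begin{lemma}[Variance estimates]\label{lem:variance}
On a window $[i,j)$, let $r_t(s,a)=b_t(s,a)+\xi_t(s)$, where the variables $\xi_t(s)$ are independent of one another, of $b$ and of the transitions.
\begin{enumerate}
\item[(i)] Let $h>0$. If each vector $\xi_t$ can be coupled with a copy $\xi_t'$ so that $\P(\xi'_t\ge\xi_t+h)\ge\beta$, then $\Var(G_{i,j})\ge(j-i)\beta h^2/4$.
\item[(ii)] Suppose $\xi_t(s)$ is uniform on $\{0,w\}$ for all $(t,s)$ in a set $\mathcal N$. Choose measurably a starting state and a policy attaining $G_{i,j}$, and let $\beta_{t,s}$ be the probability that the resulting trajectory has $S_t=s$, conditional on $\xi_t(s)=0$. Then
\[
\Var(G_{i,j})\ge\frac{w^2}4\sum_{(t,s)\in\mathcal N}\beta_{t,s}^2 .
\]
\end{enumerate}
\end{lemma}

Applying (i) with independent copies shows that i.i.d.\ noise with \emph{any} non-constant law, even a small coin flip, makes the regret exponentially small in $L$. The rate obtained this way depends on the law and on $|\calS|$. Part (ii) has no explicit dependence on $|\calS|$. It shows that noise along the optimal trajectory suffices, and that competing routes need carry none.

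\subsection{Deterministic Graph Traversal Problems}

In the graph traversal problems of \cite{SX}, the agent moves along the edges of a strongly connected directed graph with at least one self-loop. If the graph has diameter $d_c$, then $\tau_0\le2d_c$ \cite[Lemma 1]{SX}.

\begin{corollary}\label{cor:dgt}
In a graph traversal problem, let $r_t(s,a)=b_t(s,a)+\xi_t(s)\in[0,\bar r]$, where $b$ is arbitrary and non-random. Let the $\xi_t(s)$ be independent and uniform on $\{0,w/n,\ldots,(n-1)w/n\}$, with $w>0$ and $n\ge2|\calS|$. There is an absolute constant $C$ such that, for $\delta\in(0,1)$ and
\[
L\ge C\left(\frac{|\calS|\,d_c\,\bar r}{w}\right)^2\log\frac K\delta,
\]
the policy $\tc$ is exactly optimal with probability at least $1-\delta$.
\end{corollary}

Fix the graph, the noise law and $\delta$, and take blocks of length between $L$ and $2L$. Then one parallel round of calls, each of horizon $O(\log T)$ and together of horizon at most $2T$, returns an optimal policy with probability at least $1-\delta$. For the same cuts, \eqref{eq:SX} applied at each cut guarantees only regret $O(T/\log T)$.

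\subsection{Exogenous State Variables}\label{sec:exo}

Take an instance with $\epsilon$-diameter $\tau$, and append to its state a coordinate that is redrawn uniformly from $m$ values at every step. The new coordinate, a price for instance, affects the rewards but not the original dynamics. No policy can now put mass greater than $1/m$ on one state, so the bound of \cite{SX} for the enlarged instance is at least $m\bar r$, whichever tolerance is used.

On the other hand, after $\tau$ steps the state law is always the product of a law on the original states and the uniform law. Any such product can be approached within $\epsilon$ from any starting point. This is all that the proof of Theorem \ref{thm:exact}(i) uses, so $\kappa\le\tau/(1-\epsilon)$ for every $m$.

\section{Conclusion}\label{sec:conclusion}

For instances with independent cells, the cost of a cut falls exponentially once the variance of the optimal value of the overlap exceeds a constant multiple of $H^2$. No architecture with the same lookahead has a better guarantee in these parameters, apart from constants.

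Several questions remain. Shocks shared by many states, such as a random price sequence, can be conditioned on, but then only the remaining variance counts. It would be useful to know when such shocks help. Time-homogeneous instances whose rewards are drawn once, as in the simulations of \cite{SX}, receive only the bound $(K-1)H$. We also do not know the best dependence on $|\calS|$ in Corollary \ref{cor:dgt}. Any better lower bound on the variance of optimal path weights would improve it directly.

\appendix
\section*{Appendices}

\section{Proofs of Main Results}

We begin with an outline.

\emph{Upper bound}. A window transmits information about its terminal reward only if some optimal policy keeps two starting states apart. In that case two disjoint sets of cells each support a nearly optimal reward. By Reimer's inequality, the worse of these two rewards is, in law, essentially no better than the worse of two independent copies of the optimal value. The latter falls short of the mean by a constant fraction of a standard deviation. If the standard deviation is much larger than $H$, the window must therefore contract by a constant factor on average. An overlap of variance $v$ contains order $v/H^2$ disjoint windows of this kind.

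\emph{Lower bound}. Just before each cut the agent chooses one of two tracks, and the better track is revealed just after the overlap. The choice matters as long as a random walk of variance of order $v$ stays in an interval of length of order $H$.

\subsection{Proof of Theorem \ref{thm:upper}}

The operators $\Phi_{i,j}$ are monotone, commute with adding constants, and satisfy $\Phi_{i,j}=\Phi_{i,t}\Phi_{t,j}$ for $i\le t\le j$. Hence
\begin{equation}\label{eq:mono}
\min(u-u')\le\Phi_{i,j}u-\Phi_{i,j}u'\le\max(u-u').
\end{equation}
Applying this on $[i,t)$ with $u=U_{t,j}$ and $u'=0$ gives
\begin{equation}\label{eq:sandwich}
G_{i,t}+\min U_{t,j}\le G_{i,j}\le G_{i,t}+\max U_{t,j},
\end{equation}
and therefore
\begin{equation}\label{eq:additive}
-H\le G_{i,j}-G_{i,t}-G_{t,j}\le0 .
\end{equation}

\paragraph{Step 1: from regret to contraction.}
Call a deterministic policy on $[i,j)$ \emph{admissible} if, for some terminal reward $u\in[0,H]^\calS$, it attains the maximum in the Bellman equation at every cell of the window. Let $P^\pi$ be the transition matrix of $\pi$ from time $i$ to time $j$, and let
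\[
\rho_{i,j}=\max_{\pi\text{ admissible}}\ \max_{x,y\in\calS}\tv\big(P^\pi(x,\cdot),P^\pi(y,\cdot)\big)\in[0,1]
\]
be the largest Dobrushin coefficient of an admissible policy. It depends only on the data in $[i,j)$. It is measurable, because by compactness of $[0,H]^\calS$ each policy is admissible on a closed set of data.

\begin{lemma}\label{lem:reduction}
Fix an instance with span bound $H$. For each $k<K$, let $\mathcal W_k$ be a possibly empty family of disjoint windows inside $[t_k,e_k)$. Then
\[
\Delta(\calI_0)\le H\sum_{k=1}^{K-1}\ \prod_{[i,j)\in\mathcal W_k}\rho_{i,j}.
\]
\end{lemma}

\begin{proof}
We first show that, if $u$ and $u'$ have span at most $H$, then
\begin{equation}\label{eq:contract}
\spn(\Phi_{i,j}u-\Phi_{i,j}u')\le\rho_{i,j}\spn(u-u').
\end{equation}
After adding constants we may assume $u,u'\in[0,H]^\calS$. Let $u_\lambda=u'+\lambda(u-u')$ for $\lambda\in[0,1]$. The values of a fixed deterministic policy are affine in $\lambda$, so the policy satisfies the Bellman equations on a closed, possibly empty, interval of $\lambda$. These finitely many intervals cover $[0,1]$. Thus $\Phi_{i,j}u_\lambda$ is continuous and piecewise affine, with slopes $P^\pi(u-u')$ for admissible $\pi$. Each slope has span at most $\rho_{i,j}\spn(u-u')$, and integrating gives \eqref{eq:contract}.

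Write $V_t^*=U_{t,T}$ and $Z^k_t=V^*_t-U_{t,e_k}$. Since $\pi_k^*$ is optimal on $[t_{k-1},e_k)$ from every initial distribution,
\[
\E^{\tc}\Big[\sum_{t=t_{k-1}}^{t_k-1}r_t(S_t,a_t)\Big]\ge\E^{\tc}\big[U_{t_{k-1},e_k}(S_{t_{k-1}})-U_{t_k,e_k}(S_{t_k})\big].
\]
The optimal total reward equals the telescoping sum $\sum_k\E^{\tc}[V^*_{t_{k-1}}(S_{t_{k-1}})-V^*_{t_k}(S_{t_k})]$. Subtracting, we get
\[
\Delta(\calI_0,\mu_0)\le\sum_{k=1}^K\E^{\tc}\big[Z^k_{t_{k-1}}(S_{t_{k-1}})-Z^k_{t_k}(S_{t_k})\big]\le\sum_{k=1}^{K-1}\spn(Z^k_{t_k}).
\]
The last step uses $Z^K=0$, and $\max Z^k_{t_{k-1}}\le\max Z^k_{t_k}$ from \eqref{eq:mono}.

Finally, $\spn(Z^k_{e_k})=\spn(V^*_{e_k})\le H$. As $t$ decreases, $\spn(Z_t^k)$ never increases, by \eqref{eq:mono}. Across $[i,j)\in\mathcal W_k$ it is multiplied by at most $\rho_{i,j}$, by \eqref{eq:contract} applied to $V^*_j$ and $U_{j,e_k}$.
\end{proof}

\paragraph{Step 2: fluctuations of the optimal value.}
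Let $\sigma_{i,j}$ be the standard deviation of $G_{i,j}$. We use repeatedly that the standard deviation is a seminorm, and that it is at most $h/2$ for a variable confined to an interval of length $h$.

\begin{lemma}\label{lem:fluct}
Suppose the cells of $[i,j)$ are independent, and write $G=G_{i,j}$ and $\sigma=\sigma_{i,j}$.
\begin{enumerate}
\item[(i)] There are constants $m_t$ such that $R=\max_{t\in[i,j),\,s\in\calS}|U_{t,j}(s)-m_t|$ satisfies $\E R^2\le(2\sigma+H)^2$.
\item[(ii)] $\E|G-\E G|\ge\sigma^2/(2\sigma+4H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal F_t$ be generated by the data in $[t,j)$, and put $X_t=\E[G\mid\mathcal F_t]-\E G$. As $t$ decreases from $j$ to $i$, this is a martingale from $0$ to $G-\E G$.

(i) Put $m_t=\E G-\E G_{i,t}$. The variable $G_{i,t}$ is independent of $\mathcal F_t$, so \eqref{eq:sandwich} gives $\min U_{t,j}\le X_t+m_t\le\max U_{t,j}$. Thus $R\le H+\max_t|X_t|$, and Doob's $L^2$ inequality gives the claim.

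(ii) We use a standard stopping argument, which needs two estimates. First, whatever the data at time $t$, all entries of $U_{t,j}$ lie in $[\min U_{t+1,j},\,\bar r+\max U_{t+1,j}]$. By \eqref{eq:mono}, changing these data changes $G$ by at most $\bar r+H\le2H$. Hence $|X_t-X_{t+1}|\le2H$.

Second, \eqref{eq:additive} and independence give
\[
\sigma_{i,t}\le\Var(G_{i,t}+G_{t,j})^{1/2}\le\sigma+H/2.
\]
Using \eqref{eq:additive} again, $\Var(G\mid\mathcal F_t)\le(\sigma_{i,t}+H/2)^2\le(\sigma+H)^2$.

Put $\gamma=\E|G-\E G|$ and $\lambda=\sigma+H$. Let $\theta$ be the largest $t$ with $|X_t|>\lambda$, and let $\theta=i$ if there is none. This is a stopping time for the martingale. We have $|X_\theta|\le\lambda+2H$ and $\E|X_\theta|\le\gamma$, so $\P(\theta>i)\le\gamma/\lambda$. By orthogonality of martingale increments,
\[
\sigma^2=\E X_\theta^2+\E(X_i-X_\theta)^2\le(\lambda+2H)\gamma+\frac\gamma\lambda(\sigma+H)^2=(2\sigma+4H)\gamma.\qedhere
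\]
\end{proof}

\paragraph{Step 3: large fluctuations force contraction.}
Reimer's theorem \cite{Rei} concerns a product probability measure on a finite product of finite sets. For events $A$ and $B$, let $A\,\square\,B$ be the set of outcomes $\omega$ for which there are disjoint sets of coordinates $J,J'$ such that every outcome agreeing with $\omega$ on $J$ lies in $A$, and every outcome agreeing with $\omega$ on $J'$ lies in $B$. The theorem states that $\P(A\,\square\,B)\le\P(A)\P(B)$. We use it in the following form.

\begin{lemma}\label{lem:bkr}
Let $(\omega_c)_{c\in\calC}$ be finitely many independent random vectors. For each $J\subseteq\calC$, let $f_J$ be a bounded measurable function of $(\omega_c)_{c\in J}$. Put $F=\max_Jf_J$, and let $F'$ be an independent copy of $F$. Then
\[
\E\max_J\min\{f_J,f_{\calC\setminus J}\}\le\E\min\{F,F'\}.
\]
\end{lemma}

\begin{proof}
If each event $E_J$ is determined by the coordinates in $J$, then
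\begin{equation}\label{eq:bkr}
\P\Big(\bigcup_J(E_J\cap E_{\calC\setminus J})\Big)\le\P\Big(\bigcup_JE_J\Big)^2 .
\end{equation}
For finite-valued coordinates this follows from Reimer's theorem with $A=B=\bigcup_JE_J$. In general, approximate each $E_J$ in probability by a finite union of measurable boxes in the coordinates $J$. The sides of all these boxes generate a finite partition of each coordinate space, so \eqref{eq:bkr} holds for the approximations, and it passes to the limit.

Taking $E_J=\{f_J>y\}$ shows that $\P(\max_J\min\{f_J,f_{\calC\setminus J}\}>y)\le\P(\min\{F,F'\}>y)$ for every real $y$. The lemma follows by integration.
\end{proof}

The next lemma is the core of the proof.

\begin{lemma}\label{lem:key}
If the cells of $[i,j)$ are independent and $\sigma_{i,j}\ge30H$, then $\E\rho_{i,j}\le1-1/2000$.
\end{lemma}

\begin{proof}
Keep the notation $G,\sigma,m_t,R$ of Lemma \ref{lem:fluct}. Put $\eta=1-\rho_{i,j}$, $M=40\sigma$ and $\calC=[i,j)\times\calS$.

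For $J\subseteq\calC$, consider the problem in which the process is stopped on its first visit to a cell $(t,s)\notin J$ and is then paid $m_t-M$. Its values are given by $W^J_j=0$ and
\[
W_t^J(s)=\begin{cases}
\max_a\big\{r_t(s,a)+\sum_{s'}p_t(s'\mid s,a)W^J_{t+1}(s')\big\},&(t,s)\in J,\\
m_t-M,&(t,s)\notin J.
\end{cases}
\]
Since $m_t$ and $M$ are constants, $f_J=\max_sW_i^J(s)$ depends only on the cells in $J$. We have $m_t-M\le U_{t,j}(s)+R-M$, so backward induction gives $W^J_t\le U_{t,j}+(R-M)^+$. Hence
\begin{equation}\label{eq:fupper}
\max_Jf_J\le G+(R-M)^+ .
\end{equation}

We claim that, almost surely,
\begin{equation}\label{eq:flower}
\max_J\min\{f_J,f_{\calC\setminus J}\}\ge G-2H-\min\{1,2\eta\}(R+M).
\end{equation}
Fix the data. Choose an admissible $\pi$, states $x,y$ and a set $B\subseteq\calS$ with $P^\pi(x,B)-P^\pi(y,B)=1-\eta$. Define
\[
D_t(s)=\P^\pi(S_j\in B\mid S_t=s),\qquad J=\{(t,s)\in\calC:D_t(s)>1/2\}.
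\]
Under $\pi$, the process $D_t(S_t)$ is a martingale with values in $[0,1]$. Also $1-D_i(x)\le\eta$ and $D_i(y)\le\eta$. By the maximal inequality for nonnegative martingales, the trajectory from $x$ visits $\calC\setminus J$ with probability at most $\min\{1,2\eta\}$. The same bound holds for the probability that the trajectory from $y$ visits $J$.

Let $u\in[0,H]^\calS$ be a terminal reward for which $\pi$ satisfies the Bellman equations, and let $V_t=\Phi_{t,j}u$. By \eqref{eq:mono}, $U_{t,j}\le V_t\le U_{t,j}+H$. Run $\pi$ from $x$, and let $\zeta$ be the first time $t<j$ with $(t,S_t)\notin J$, or $\zeta=j$ if there is none. The two Bellman recursions give
\[
V_i(x)=\E^\pi\Big[\sum_{t=i}^{\zeta-1}r_t(S_t,a_t)+V_\zeta(S_\zeta)\Big],\qquad
W_i^J(x)\ge\E^\pi\Big[\sum_{t=i}^{\zeta-1}r_t(S_t,a_t)+W^J_\zeta(S_\zeta)\Big].
\]
The difference $V_\zeta(S_\zeta)-W^J_\zeta(S_\zeta)$ is at most $H$ if $\zeta=j$, and at most $H+R+M$ otherwise. Moreover, $V_i(x)\ge U_{i,j}(x)\ge G-H$. Therefore $f_J$ is at least the right side of \eqref{eq:flower}. The same argument from $y$ applies to $f_{\calC\setminus J}$, which proves the claim.

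Let $G'$ be an independent copy of $G$. By Jensen's inequality,
\[
\E\min\{G,G'\}=\E G-\tfrac12\E|G-G'|\le\E G-\tfrac12\E|G-\E G|.
\]
By Lemma \ref{lem:bkr} and \eqref{eq:fupper}, the left side of \eqref{eq:flower} thus has expectation at most
\[
\E G-\tfrac12\E|G-\E G|+2\E(R-M)^+.
\]
Since $\min\{1,2\eta\}(R+M)\le4M\eta+(R-M)^+$, taking expectations in \eqref{eq:flower} yields
\begin{equation}\label{eq:final}
\tfrac12\E|G-\E G|-2H\le3\E(R-M)^++4M\,\E\eta .
\end{equation}

Now use $H\le\sigma/30$. By Lemma \ref{lem:fluct}(ii), the left side of \eqref{eq:final} is at least $15\sigma/64-\sigma/15\ge\sigma/6$. By Lemma \ref{lem:fluct}(i), $\E R^2\le(61\sigma/30)^2\le25\sigma^2/6$. As $(R-M)^+\le R^2/(4M)$, this gives $3\E(R-M)^+\le5\sigma/64\le\sigma/12$. Hence $160\sigma\,\E\eta\ge\sigma/12$, and $\E\eta\ge1/1920$.
\end{proof}

\paragraph{Step 4: counting windows.}
Fix $k<K$ and put $i_0=t_k$. Given $i_{n-1}$, let $i_n$ be the least $j\in(i_{n-1},e_k]$ with $\sigma_{i_{n-1},j}\ge30H$, and stop when there is no such $j$. This produces a family $\mathcal W_k$ of $N\ge0$ windows, followed by a possibly empty remainder $[i_N,e_k)$ whose optimal value has standard deviation less than $30H$. Extending a window by one step increases its optimal value by an amount in $[0,\bar r]$, and $\bar r\le H$. So each of the $N+1$ pieces $[i,j)$ has $\sigma_{i,j}<31H$.

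For each piece, two applications of \eqref{eq:additive} give
\[
-2H\le G_{t_k,e_k}-G_{t_k,i}-G_{i,j}-G_{j,e_k}\le0 .
\]
Conditional on the data in the other pieces, $G_{t_k,e_k}$ therefore has standard deviation at most $\sigma_{i,j}+H<32H$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that the variance of a function of independent variables is at most the sum, over the variables, of its expected conditional variance given all the others. It follows that $v_k<(N+1)(32H)^2$, and so $N\ge\lfloor v_k/(32H)^2\rfloor$.

The family $\mathcal W_k$ is not random and its windows are disjoint, so their coefficients are independent. By Lemma \ref{lem:key},
\[
\E\prod_{[i,j)\in\mathcal W_k}\rho_{i,j}\le(1-1/2000)^N\le\alpha_k .
\]
Lemma \ref{lem:reduction} now gives both the almost sure bound and \eqref{eq:main}.

If all transition laws are point masses, then every $\rho_{i,j}$ is $0$ or $1$. The $k$th product is then nonzero with probability at most $\alpha_k$. When all the products vanish we have $\Delta(\calI_0)=0$, so a union bound gives \eqref{eq:maindet}. \qed

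\subsection{Proof of Theorem \ref{thm:lower}}

By scaling, assume $\bar r=1$. The states are $+1$ and $-1$, the initial state is $+1$, and the actions are \emph{stay} and \emph{switch}. Staying always preserves the state. The instance depends on signs $z_1,\ldots,z_{K-1}\in\{\pm1\}$.

Call a time \emph{free} if it lies in none of the windows $[t_k,t_k+L+d)$, $1\le k<K$. At free times all rewards are $0$, and switching changes the state with certainty. The times $t_k-1$ and $t_k+L+d$ are free, because the blocks are longer than $L+d$.

Within these windows, staying earns $3/4$, while switching earns $1/4$ and changes the state with probability $1/d$. Two further terms are added to the rewards of both actions:
\begin{itemize}
\item for $t\in[t_k,t_k+L)$, state $s$ receives $\xi_t(s)$, where these variables are independent and uniform on $\{0,w\}$;
\item for $t\in[t_k+L,t_k+L+d)$, state $z_k$ receives $1/8$.
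\end{itemize}
All rewards lie in $[0,1]$.

\emph{Parts (i) and (ii).} To approach a distribution $\nu'$, draw a target from $\nu'$ and switch if it differs from the current state. The next state has law at least $\nu'/d$ coordinatewise, so this law is within $1-1/d$ of $\nu'$. This proves (i). For (ii), apply Lemma \ref{lem:variance}(i) with $\xi_t'=w-\xi_t$, $h=w$ and $\beta=1/4$ to get $v_k\ge Lw^2/16$. Each of the $2L$ coins changes the optimal value by at most $w$, so the Efron--Stein inequality gives $v_k\le Lw^2/2$.

\emph{Part (iii).} Put $Y_t=\xi_t(+1)-\xi_t(-1)$, and let
\[
E_k=\Big\{\Big|\sum_{n=t}^{t_k+L-1}Y_n\Big|\le\frac d{16}\ \text{ for all }t\in[t_k,t_k+L)\Big\}.
\]
Suppose $w>0$, and let $m=\lfloor d^2/(1024w^2)\rfloor$. Then $m\ge1$, and hence $m\ge d^2/(2048w^2)$. Read the $Y_t$ backward in time, in groups of $m$, the last possibly shorter. They are independent and symmetric, with variance $w^2/2$. By Kolmogorov's inequality, the partial sums within a group all lie in $[-d/32,d/32]$ with probability at least $1/2$. By symmetry, with conditional probability at least $1/4$ this happens and the product of the group's total with the sum of the earlier groups is nonpositive. If this occurs for every group, the running sum lies in $[-d/32,d/32]$ at the end of each group, and $E_k$ holds. Therefore
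\begin{equation}\label{eq:tube}
\P(E_k)\ge4^{-\lceil L/m\rceil}\ge\tfrac14\,2^{-4096Lw^2/d^2}\ge\tfrac14\,2^{-2^{16}v_k/d^2}.
\end{equation}
For $w=0$ the resulting bound on $\P(E_k)$ is trivial.

Let $g_t=V_t^*(+1)-V_t^*(-1)$, where $V^*_t=U_{t,T}$. At the free time $t_k+L+d$ we have $g_t=0$. On $E_k$, staying is optimal in both states throughout $[t_k,t_k+L+d)$, by backward induction. Indeed, if this holds after time $t$, then $g_{t+1}$ is the sum of the remaining reward differences in the window, so $|g_{t+1}|\le d/16+d/8$. Switching at time $t$ then costs $1/2$ and gains at most $|g_{t+1}|/d\le3/16$. Consequently, on $E_k$,
\[
z_k\,g_{t_k}\ge\frac d8-\frac d{16}=\frac d{16}.
\]

The regret of any policy is the expected sum, along its trajectory, of the nonnegative gaps
\[
V_t^*(s)-r_t(s,a)-\sum_{s'}p_t(s'\mid s,a)V^*_{t+1}(s').
\]
On $E_k\cap\{S_{t_k}\ne z_k\}$, the gap at the free time $t_k-1$ is at least $d/16$.

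Draw the signs independently and uniformly. The data before time $t_k+L$ do not involve $z_k$, so for an $L$-local architecture the event $E_k$ and the state $S_{t_k}$ are jointly independent of $z_k$. The expected regret, averaged over the signs, is thus at least $\sum_k(d/32)\P(E_k)$. Some fixed choice of signs attains at least this average, and \eqref{eq:tube} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

Let $Q_t(\mu)$ be the set of sequences $(q_n^{\pi,\mu})_{t\le n<T}$ as $\pi$ varies. It is the convex hull of the finitely many sequences arising from deterministic policies, and $\langle\mu,U_{t,T}\rangle=\max_{q\in Q_t(\mu)}\langle r,q\rangle$. With $r$ ranging over all rewards in $[0,\bar r]$, the minimax theorem gives
\begin{align}
\max_r\langle\mu-\nu,U_{t,T}\rangle
&=\max_{q\in Q_t(\mu)}\max_r\min_{q'\in Q_t(\nu)}\langle r,q-q'\rangle\nonumber\\
&=\max_{q\in Q_t(\mu)}\min_{q'\in Q_t(\nu)}\bar r\sum_{n,s,a}\big(q_n(s,a)-q'_n(s,a)\big)^+
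=\bar r\,\kappa_t(\mu,\nu).\label{eq:dual}
\end{align}

(i) By \eqref{eq:dual}, $\bar r\kappa=\max_{t,r}\spn(U_{t,T})$. The vector $U_{i,j}$ equals $U_{i,T}$ for the instance whose rewards are set to zero from time $j$ on, so its span is also at most $\bar r\kappa$. Taking two distinct point masses shows that $\kappa\ge1$. This proves the first assertion.

For the second we repeat the argument of \cite{SX}. Let $\tau=\tau_\epsilon\ge1$. If $t+\tau\ge T$, then $\spn(U_{t,T})\le\bar r\tau$. Otherwise, from any state $y$ one can come within $\epsilon$ of the law that an optimal policy from $x$ reaches at time $t+\tau$, and act optimally afterwards. Hence
\[
U_{t,T}(x)-U_{t,T}(y)\le\bar r\tau+\epsilon\spn(U_{t+\tau,T}).
\]
Backward induction gives $\spn(U_{t,T})\le\bar r\tau/(1-\epsilon)$ for all $t$ and all rewards.

(ii) Let $\mu,\nu\in\mathcal M$ be the laws of $S_{t_1}$ under $\pi^*$ and $\tc$. The policy $\tc$ earns at least as much as $\pi^*$ on the first block and is optimal on the second. So $\Delta(\calI_0,\mu_0)\le\langle\mu-\nu,U_{t_1,T}\rangle\le\bar r\kappa_{t_1}(\mu,\nu)$.

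Conversely, fix $\mu,\nu\in\mathcal M$ and choose rewards on the second block that attain \eqref{eq:dual} at $t=t_1$. Some deterministic policy $\pi^\circ$ minimizes the expectation of $U_{t_1,T}(S_{t_1})$ from $\mu_0$. On the first block, give reward $\delta\in(0,\bar r]$ to the actions of $\pi^\circ$ and $0$ to all others. Every optimal policy for that block follows $\pi^\circ$ almost surely. Thus $\tc$ earns at most $\delta t_1+\langle\nu,U_{t_1,T}\rangle$, while $\pi^*$ earns at least $\langle\mu,U_{t_1,T}\rangle$. Let $\delta\to0$. \qed

\section{Proofs of Additional Theoretical Results}\label{app:additional}

\subsection{Proof of Corollary \ref{cor:stationary}}

Each overlap contains $\lfloor L/\ell\rfloor$ disjoint windows of length $\ell$. Their coefficients are independent, and each has mean at most $e^{-1/2000}$ by Lemma \ref{lem:key}. Apply Lemma \ref{lem:reduction}. \qed

\subsection{Proof of Lemma \ref{lem:variance}}

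Write $G=G_{i,j}$. For independent $X_1,\ldots,X_n$, the variables $\E[G\mid X_l]-\E G$ are the projections of $G-\E G$ onto mutually orthogonal subspaces of $L^2$. Hence
\begin{equation}\label{eq:bessel}
\Var(G)\ge\sum_l\Var(\E[G\mid X_l]).
\end{equation}

(i) Let $f(x)$ be the mean of $G$ when $\xi_t$ is replaced by $x\in\R^\calS$. Then $f$ is nondecreasing and $f(x+h)=f(x)+h$. So
\[
4\Var(f(\xi_t))\ge\E\big(f(\xi_t')-f(\xi_t)\big)^2\ge\beta h^2.
\]
Sum over $t$ using \eqref{eq:bessel}.

(ii) Raise $\xi_t(s)$ from $0$ to $w$, and keep the starting state and policy that were optimal before. Their reward increases by $w$ times their probability of visiting $(t,s)$. Hence $\E[G\mid\xi_t(s)=w]-\E[G\mid\xi_t(s)=0]\ge w\beta_{t,s}$, and $\Var(\E[G\mid\xi_t(s)])\ge w^2\beta_{t,s}^2/4$. Sum over $\mathcal N$ using \eqref{eq:bessel}. \qed

\subsection{Proof of Corollary \ref{cor:dgt}}

Let $m=\lfloor n/(2|\calS|)\rfloor\ge n/(4|\calS|)$, and obtain $\xi'_t$ by moving every coordinate of $\xi_t$ up by $m$ grid points, cyclically. With probability at least $1-|\calS|m/n\ge1/2$ no coordinate wraps around, and then $\xi_t'\ge\xi_t+w/(4|\calS|)$. Lemma \ref{lem:variance}(i) gives $v_k\ge Lw^2/(128|\calS|^2)$. The number $H=2\bar rd_c$ is a span bound, so for a large enough absolute constant $C$ we have $\alpha_k\le\delta/K$ for every $k$. The result follows from \eqref{eq:maindet}. \qed

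\end{document}
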